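# The Output-to-Output Gain of Stable Linear Systems with One Slowly Varying Delay Cannot Be Approximated by Any Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-to-output gain (OOG) measures the damage an attack can cause while the residual energy stays bounded. Under time-varying delays, it is estimated by sufficient matrix inequalities. This paper shows that, for general closed-loop matrices, the conservatism of such estimates can be neither removed nor bounded. Given an integer polynomial, we construct a stable linear system with rational matrices and one delay, acting only in the residual. Up to a prescribed tolerance, its worst-case OOG is the squared supremum of the first coordinate over the nonnegative integer zeros of the polynomial. This holds for any positive bounds on the delay and its rate. A second construction, under a two-sided rate bound below one, covers arbitrarily small jitter about any nominal delay. Consequently, in a fixed large dimension, no algorithm distinguishes $OOG\le\varepsilon$ from $OOG=\infty$, and neither finiteness nor infiniteness of the gain has a complete family of checkable certificates. These conclusions extend to observer-based loops in which local and delayed sensors share a perturbation.

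## 1. Introduction

An attack on a networked control system is most dangerous when it degrades performance and leaves little trace in the detector. The output-to-output gain [1, 2] quantifies this risk as the largest performance energy compatible with unit residual energy. For delay-free linear systems, it is analyzed through linear matrix inequalities (LMIs).

Seifullaev and Teixeira [3] extended this analysis to time-varying delays, deriving LMI upper bounds from a Lyapunov–Krasovskii functional. In their example, the bound is up to about twice the gain of the best attack found, and it changes little when constant delays are replaced by slowly varying ones. Two questions follow. Can richer functionals [4] or multipliers [5] close the gap? Does the constant-delay gain predict the gain under slow variation? For stability with a constant delay, the first question has a positive answer, since a hierarchy of LMIs is asymptotically necessary and sufficient [6].

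Known hardness results do not settle these questions. Robust stability with several constant delays is NP-hard [7]. Boundedness is undecidable for matrix products [8], for discrete-time loops with switching delays [9], and for continuous-time switched systems [10]. These undecidability results concern the boundary of stability, and they leave room for approximation. For example, the growth rate in [9] can be computed to any accuracy. Similarly, the $H_\infty$ norm of a delay system may jump under small changes of constant delays, but its robust version has a computational formula [11].

This paper answers both questions negatively for the general closed-loop model. The main contributions are as follows.

- *The OOG solves polynomial integer programs.* Every such program is encoded in the OOG of a stable system with one delay (Theorem 1). The upper estimate holds for all measurable delays in $[0,h]$. The lower estimate holds for one fixed, smooth, arbitrarily small delay.
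- *Constant delays do not predict the gain under jitter.* Under a two-sided rate bound below one, the encoding works about any nominal delay, for systems whose OOG is arbitrarily small at every constant delay (Theorem 2).
- *No analysis method is complete.* In a fixed dimension, the OOG cannot be approximated within any factor. Every sound algorithmic test fails to give any finite bound for some systems with arbitrarily small OOG, and finiteness is strictly harder than the halting problem (Theorem 3).

We use Matiyasevich's theorem [12], Richardson's device of detecting integers with sines [13], and the bilinear realization of finite Volterra series [14]. Undecidability with a gap is also known for probabilistic automata [15]. The new step is to make the delay generate a positive measure, against which the two outputs integrate two prescribed kernels. Positivity bounds the gain by the largest ratio of the kernels, and short delay spikes attain that ratio in the limit.

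Section 2 formulates the problem, and Section 3 proves the main results. Section 4 treats observer-based loops and finite-energy attacks. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Formulation

The closed-loop model of [3] has the form

$$
\begin{aligned}
\dot x(t)&=Ax(t)+A_{\rm u}x(t-\tau_{\rm u}(t))+A_{\rm y}x(t-\tau_{\rm y}(t))+Ba(t),\\
y_{\rm p}(t)&=C_{\rm p}x(t)+C_1x(t-\tau_{\rm u}(t))+D_{\rm p}a(t),\\
y_{\rm r}(t)&=C_{\rm r}x(t)+C_2x(t-\tau_{\rm y}(t))+D_{\rm r}a(t),
\end{aligned}
$$

where $a$ is the attack, $y_{\rm p}$ the performance output, $y_{\rm r}$ the residual, and $x(t)=0$ for $t\le0$. The LMI test of [3] applies to arbitrary matrices in this model. We need only the subclass

$$
\dot x=-x+a,\qquad y_{\rm p}=C_{\rm p}x,\qquad y_{\rm r}=C_{\rm r}x+C_2\,\sigma x+D_{\rm r}a, \tag{1}
$$

where $(\sigma x)(t)=x(t-\tau(t))$. Its state equation is stable and contains no delay.

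Write $\|\cdot\|$ for the $L_2$ norm and $\|\cdot\|_T$ for the norm of $L_2[0,T]$. Let $L_{2e}$ be the space of locally square integrable signals. For a delay $\tau$ and a set of delays $\mathcal T$, define

$$
OOG(\tau)=\sup\{\|y_{\rm p}\|^2:\ a\in L_{2e},\ \|y_{\rm r}\|^2\le1\},\qquad
OOG(\mathcal T)=\sup_{\tau\in\mathcal T}OOG(\tau).
$$

The class used in [3], denoted by $\mathcal T(h,d)$, consists of the locally absolutely continuous delays with $0\le\tau\le h$ and $\dot\tau\le d$.

Since $a=\dot x+x$, the trajectories of (1) are exactly the locally absolutely continuous $x$ with $x(0)=0$ and $\dot x\in L_{2e}$. We may therefore specify a system (1) by listing the components of $x$ and writing $y_{\rm r}$ as a linear expression in $x$, $\dot x$ and $\sigma x$.

Let $\mathbb N=\{0,1,\dots\}$. For $P\in\mathbb Z[n_1,\dots,n_k]$ and $\varepsilon>0$, put

$$
\nu=\sup\{n_1:\ n\in\mathbb N^k,\ P(n)=0\},\qquad \nu_\varepsilon=\nu+\varepsilon(1+\nu), \tag{2}
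$$

with $\sup\emptyset=0$. The objective is to construct from $P$ a system with $\nu^2\le OOG\le\nu_\varepsilon^2$.

All lower bounds use one delay profile, independent of $P$. Fix a computable smooth function $\beta$ supported in $[0,1]$, with $0\le\beta\le2$ and $\int\beta=1$. A *pattern* is a function

$$
\omega=l^{-l}\beta_l,\qquad \beta_l(t)=\sum_{i=0}^m l\,\beta\big(l(t-t_i)\big), \tag{3}
$$

where $0=t_0<\dots<t_m$ are rational and $l\ge2$ is an integer with $1/l<\min_i(t_i-t_{i-1})$.

Enumerate the patterns so that each occurs infinitely often. Place them consecutively on $[0,\infty)$, leaving an interval of length at least $i$ with value zero before the $i$-th item. Call the resulting function $\tau_*$. It is computable and smooth, takes values in $[0,1]$, and has bounded derivatives of every order. Every pattern occurs in $\tau_*$ with arbitrarily long zero margins on both sides. For any $h,d>0$, we have $\vartheta\tau_*\in\mathcal T(h,d)$ for all small $\vartheta>0$.

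## 3. Main result: integer programming with the output-to-output gain

### 3.1 From the integer program to a ratio of kernels

Let $\delta\ge1$ be an integer bound on the degree of $P$. Let $H\ge1$ be an integer bound on the sum of the absolute values of its coefficients. Fix a rational $\eta\in(0,1/10]$ and put $m=k+2$. For $z\in[0,\infty)^m$, define the polynomials

$$
\hat P(z)=z_{k+1}^{\delta}\,P\Big(\frac{z_1}{z_{k+1}},\dots,\frac{z_k}{z_{k+1}}\Big),\qquad R(z)=1+\sum_{i=1}^m z_i,
$$

and the functions

$$
\begin{aligned}
S(z)&=\sum_{i=1}^{k+1}\sin^2z_i+\big((z_{k+1}-3)^2+z_{k+2}^2-1\big)^2+\hat P(z)^2,\\
G_0(z)&=z_{k+1}+4H^2\delta^2\eta^{-3}R(z)^{2\delta+1}S(z).
\end{aligned}
$$

**Lemma 1.** *The number $\mu=\sup\{z_1/G_0(z):z\in(0,\infty)^m\}$ satisfies $\nu\le\mu\le\nu+\eta(1+\nu)$.*

*Proof.* If $P(n)=0$, then $S$ vanishes at $z=(\pi n,\ \pi,\ \sqrt{1-(\pi-3)^2})$, where $z_1/G_0=n_1$. By continuity, $\mu\ge\nu$.

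For the upper bound, fix $z$ and put $s=\eta/(2H\delta R^\delta)$. If $S\ge s^2$, then $G_0\ge R/\eta$, so $z_1/G_0\le\eta$.

Suppose that $S<s^2$. For $i\le k+1$, let $n_i\in\mathbb N$ be nearest to $z_i/\pi$. Then

$$
|z_i-\pi n_i|\le\tfrac\pi2|\sin z_i|\le2s\le\eta .
$$

Since $(z_{k+1}-3)^2\le1+s$, we have $n_{k+1}=1$. All the numbers $z_i$ and $\pi n_i$ lie in $[0,R]$, so the mean value theorem gives

$$
\pi^\delta|P(n_1,\dots,n_k)|\le|\hat P(z)|+2sH\delta R^{\delta-1}\le\eta/2+\eta<1 .
$$

Hence the integer $P(n_1,\dots,n_k)$ is zero, and $n_1\le\nu$. Therefore

$$
\frac{z_1}{G_0}\le\frac{z_1}{z_{k+1}}\le\frac{\pi\nu+\eta}{\pi-\eta}\le\nu+\eta(1+\nu).\qquad\square
$$

On $[0,\infty)^m$, define the kernels

$$
F(z)=z_1\prod_{i=1}^m z_ie^{-z_i},\qquad G(z)=G_0(z)\prod_{i=1}^m z_ie^{-z_i},
$$

and extend them by zero to $\mathbb R^m$. They are nonnegative and bounded. They are also continuous, because they vanish on the boundary of the orthant. The supremum of $F/G$ over the open orthant is $\mu$.

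Let $\psi(t)$ be the column of the functions

$$
t^ie^{-t},\quad t^ie^{-t}\cos2t,\quad t^ie^{-t}\sin2t,\qquad 0\le i\le4\delta+6 .
$$

Then $\psi(t)=e^{A_\psi t}b$ for an integer Hurwitz matrix $A_\psi$ and an integer vector $b\ne0$. Expanding $F$ and $G$ gives rational vectors $f,g$ such that, on the orthant,

$$
F(z)=f^{\rm T}\big(\psi(z_m)\otimes\dots\otimes\psi(z_1)\big),\qquad
G(z)=g^{\rm T}\big(\psi(z_m)\otimes\dots\otimes\psi(z_1)\big).
$$

### 3.2 A cascade driven by the delay

For $1\le j\le m$, put $A_j=A_\psi\otimes I$ and $B_j=b\otimes I$, where $I$ has order $(\dim\psi)^{j-1}$. Thus $e^{A_jt}B_jw=\psi(t)\otimes w$. Put also $A_{m+1}=-2I$ and $B_{m+1}=I$. Consider the cascade

$$
\xi_0\equiv1\ \text{ on }\mathbb R,\qquad
\dot\xi_j=A_j\xi_j+B_jW\xi_{j-1}\ \text{ for }t>0,\qquad \xi_j=0\ \text{ for }t\le0, \tag{4}
$$

where $j=1,\dots,m+1$ and $W$ is one of the two operators

$$
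(W_1w)(s)=\int_{s-\tau(s)}^{s}w(r)\,dr,\qquad (W_2w)(s)=\theta(s)^2w(s).
$$

For $W_1$, the delay is bounded and measurable. For $W_2$, it is Lipschitz, and $\theta$ solves $\dot\theta=-\theta+\dot\tau$ with $\theta=0$ for $t\le0$. The signals $\xi_j$ depend on the delay but not on the attack.

**Lemma 2.** *The following statements hold for both operators.*

*(a) If $\mu<\infty$, then $0\le f^{\rm T}\xi_{m+1}(t)\le\mu\,g^{\rm T}\xi_{m+1}(t)$ for every delay and every $t$.*

*(b) Let $0\le\mu'<\mu$, $\vartheta>0$ and $h_0\ge0$, with $h_0=0$ in the case of $W_1$. There is a pattern $\omega$ such that, for $\tau=h_0+\vartheta\omega$,*

$$
\mu'\,\|g^{\rm T}\xi_{m+1}\|<\|f^{\rm T}\xi_{m+1}\|<\infty .
$$

*Proof.* In both cases, $(Ww)(s)\,ds=\int_r w(r)\,\lambda(dr,ds)$ for a positive measure $\lambda$ on $\{r\le s,\ s\ge0\}$. For $W_1$, this is area measure on $\{s-\tau(s)\le r\le s\}$. For $W_2$, it is the measure $\theta(s)^2ds$ on the diagonal. Variation of constants in (4) gives

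$$
g^{\rm T}\xi_{m+1}(t)=\int_{s_m\le t}e^{-2(t-s_m)}\,G(r_1-s_0,\dots,r_m-s_{m-1})\prod_{j=0}^m\lambda(dr_j,ds_j). \tag{5}
$$

The same formula holds with $f,F$ in place of $g,G$. Since $0\le F\le\mu G$, part (a) follows.

For (b), choose a rational $z\in(0,\infty)^m$ with $F(z)>\mu'G(z)$. Take the pattern (3) with $t_i=z_1+\dots+z_i$, write $\alpha=\vartheta l^{-l}$, and let $l\to\infty$. We claim that, for suitable constants $\kappa_l>0$,

$$
\lambda/\kappa_l\to\sum_{i=0}^m\mathrm{Dirac}_{(t_i,t_i)}\ \text{ weakly},\qquad \sup_l\int e^{s}\,d\lambda/\kappa_l<\infty. \tag{6}
$$

For $W_1$, take $\kappa_l=\alpha$. The $s$-marginal of $\lambda/\alpha$ is $\beta_l(s)\,ds$, and $|r-s|\le2\alpha l\to0$ on its support. This proves (6).

For $W_2$, take $\kappa_l=\alpha^2l\|\beta\|^2$. Here $\theta=\alpha(\beta_l-\rho_l)$, where $\rho_l(t)=\int_0^te^{-(t-s)}\beta_l(s)\,ds\le Ce^{-t}$ uniformly in $l$. Consequently,

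$$
\int_0^\infty e^s\,\Big|\frac{\theta^2}{\kappa_l}-\frac{\beta_l^2}{l\|\beta\|^2}\Big|\,ds=O(1/l).
$$

The second density has unit mass on each interval $[t_i,t_i+1/l]$ and vanishes elsewhere. This proves (6) again.

Divide (5) by $\kappa_l^{m+1}$. For $t\notin\{t_0,\dots,t_m\}$, the integrand is bounded and is continuous at every atom of the limiting product measure, so we may pass to the limit. Since $G$ vanishes unless all its arguments are positive, only the atom with $s_j=t_j$ for all $j$ contributes. The limit is

$$
G(z)\,e^{-2(t-t_m)}\mathbf 1_{t>t_m}.
$$

By the second part of (6), the normalized functions are dominated by $Ce^{-t}$, so they converge in $L_2$. The same argument applies to $F$. Hence the ratio of the two norms tends to $F(z)/G(z)>\mu'$. $\square$

### 3.3 Delays in an interval $[0,h]$

We now design the residual so that every trajectory with a small residual is close to $c(t)\xi(t)$, where $c$ is a slowly varying scalar.

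**Theorem 1.** *There is an algorithm that, given $P$ and rational $\varepsilon,h>0$, returns a system (1) with rational matrices and the following properties. Its dimensions depend only on $k$ and $\delta$, and $D_{\rm r}$ has full column rank.*

*(i) If $\nu<\infty$, then $\|y_{\rm p}\|_T\le\nu_\varepsilon\|y_{\rm r}\|_T$ for every measurable $\tau$ with values in $[0,h]$, every $a\in L_{2e}$ and every $T$.*

*(ii) $OOG(\vartheta\tau_*)\ge\nu^2$ for every $\vartheta>0$, even if only trajectories $x\in C_c^\infty(0,\infty)$ are allowed.*

*In particular, $\nu^2\le OOG(\mathcal T(h',d))\le\nu_\varepsilon^2$ for all $h'\in(0,h]$ and all $d>0$.*

*Proof.* Take $\eta=\min\{\varepsilon/3,1/10\}$. The state $x$ consists of a scalar $c$ and vectors $v_j,\zeta_j$, $1\le j\le m+1$, of the sizes of $\xi_{j-1}$ and $\xi_j$, respectively. Write $\zeta_0=c$. Let $e$ collect the signals

$$
\dot c,\qquad e_j'=\dot v_j-\zeta_{j-1},\qquad e_j''=\dot\zeta_j-A_j\zeta_j-B_j(v_j-\sigma v_j). \tag{7}
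$$

For an integer $\Lambda$ chosen below, define

$$
y_{\rm p}=f^{\rm T}\zeta_{m+1},\qquad y_{\rm r}=\begin{bmatrix}\Lambda e\\ g^{\rm T}\zeta_{m+1}\end{bmatrix}. \tag{8}
$$

Each state derivative occurs in its own row of $e$, so $D_{\rm r}$ has full column rank.

*Upper bound.* We first show that

$$
\|\zeta_{m+1}-c\,\xi_{m+1}\|_T\le C_*\|e\|_T, \tag{9}
$$

with a computable constant $C_*$ independent of $\tau$, $a$, $T$ and $\Lambda$. Define

$$
(M_jw)(t)=\int_0^te^{A_j(t-s)}B_j(W_1w)(s)\,ds=\int_{-\infty}^tK_j(t,r)w(r)\,dr .
$$

The matrices $A_j+\frac12I$ are Hurwitz, so their Lyapunov equations give computable bounds $|e^{A_jt}|\le Ce^{-t/2}$. Only times $s\in[r,r+h]$ contribute to $K_j(t,r)$. Thus $|K_j(t,r)|\le C_0e^{-(t-r)/2}$, with $C_0$ computable and independent of $\tau$. It follows that $M_j$ has gain at most $2C_0$ in both $L_2[0,T]$ and $L_\infty$. In particular, $\xi_j=M_j\xi_{j-1}$ satisfies $|\xi_j|\le(2C_0)^j$.

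For bounded $w$, the inequality $|c(t)-c(r)|\le\int_r^t|\dot c|$ gives

$$
|M_j(cw)(t)-c(t)(M_jw)(t)|\le2C_0\sup|w|\int_0^te^{-(t-s)/2}|\dot c(s)|\,ds .
$$

Therefore $\|M_j(cw)-cM_jw\|_T\le4C_0\sup|w|\,\|\dot c\|_T$.

Since $v_j-\sigma v_j=W_1\dot v_j$, the differences $\Delta_j=\zeta_j-c\xi_j$ satisfy $\Delta_0=0$ and

$$
\Delta_j=M_j\Delta_{j-1}+\big[M_j(c\xi_{j-1})-cM_j\xi_{j-1}\big]+M_je_j'+\int_0^te^{A_j(t-s)}e_j''(s)\,ds .
$$

The last three terms have norms bounded by computable multiples of $\|e\|_T$. Induction on $j$ proves (9).

Choose $\Lambda\ge C_*\max\{|f|,|g|\}/\eta$. This choice requires no knowledge of $\nu$. By Lemma 2(a) and two applications of (9),

$$
\begin{aligned}
\|y_{\rm p}\|_T&\le\mu\|c\,g^{\rm T}\xi_{m+1}\|_T+C_*|f|\,\|e\|_T\\
&\le\mu\|g^{\rm T}\zeta_{m+1}\|_T+C_*(\mu|g|+|f|)\|e\|_T\\
&\le\big(\mu+\eta(1+\mu)\big)\|y_{\rm r}\|_T .
\end{aligned} \tag{10}
$$

By Lemma 1, the last factor is at most $\nu+3\eta(1+\nu)\le\nu_\varepsilon$. This proves (i).

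*Lower bound.* We use the following elementary fact:

$$
\text{for each }w\in C_c^\infty(\mathbb R),\qquad \inf_{v\in C_c^\infty(\mathbb R)}\|\dot v-w\|=0. \tag{11}
$$

To see this, subtract from $w$ a wide, flat bump with the same integral, and integrate.

There is nothing to prove if $\nu=0$. Otherwise, fix $0\le\mu'<\nu$ and take $\omega$ from Lemma 2(b). Work first on the whole real line with $\tau=\vartheta\omega$. The signals $\xi_j$ are then smooth and bounded.

Let $c(t)=\chi(t/\varrho)$, where $\chi\in C_c^\infty(\mathbb R)$ equals one near zero, and let $\varrho\to\infty$. Then $\|\dot c\|\to0$. Put $\zeta_j=c\xi_j$, and use (11) to choose $v_j$ with $\|e_j'\|\to0$. For large $\varrho$, we have $c=1$ on every interval $[t-\tau(t),t]$ with $\tau(t)>0$. Hence $W_1(c\xi_{j-1})=cW_1\xi_{j-1}$, and

$$
e_j''=\dot c\,\xi_j-B_jW_1e_j'\to0\quad\text{in }L_2 .
$$

Thus $\|y_{\rm p}\|\to\|f^{\rm T}\xi_{m+1}\|$ and $\|y_{\rm r}\|\to\|g^{\rm T}\xi_{m+1}\|$. We obtain $x\in C_c^\infty(\mathbb R)$ with $\|y_{\rm p}\|>\mu'\|y_{\rm r}\|$.

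Among delays bounded by $\vartheta$, the outputs of this trajectory depend only on the values of the delay on a fixed bounded interval. On some translate of that interval inside $(0,\infty)$, the function $\vartheta\tau_*$ coincides with the corresponding translate of $\vartheta\omega$. Translating and scaling $x$ gives $OOG(\vartheta\tau_*)\ge\mu'^2$. Letting $\mu'\uparrow\nu$ proves (ii). $\square$

**Remark 1.** The attacker need not control the delay. The strict inequality in the last step survives small uniform changes of the delay on a bounded interval. Consider a stationary ergodic delay process with continuous paths in $[0,h]$. Suppose that, for some $\vartheta>0$, its support in the locally uniform topology contains all the functions $\vartheta\omega$. The ergodic theorem then gives $\nu^2\le OOG(\tau)\le\nu_\varepsilon^2$ almost surely.

### 3.4 Jitter about an arbitrary nominal delay

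The delay in Theorem 1(ii) returns to zero. The next construction removes this feature by responding only to $\dot\tau$. Call a delay $\tau\ge0$ *slow* if its Lipschitz constant is less than one.

**Theorem 2.** *There is an algorithm that, given $P$ and a rational $\varepsilon>0$, returns a system (1) with rational matrices and the following properties. Its dimensions depend only on $k$ and $\delta$.*

*(i) If $\nu<\infty$, then $\|y_{\rm p}\|_T\le\nu_\varepsilon\|y_{\rm r}\|_T$ for every slow delay, every $a\in L_{2e}$ and every $T$.*

*(ii) $OOG(h_0+\vartheta\tau_*)\ge\nu^2$ for every $h_0\ge0$ and every $\vartheta>0$ for which this delay is slow.*

*(iii) $OOG(\tau)\le\varepsilon^2$ for every constant delay, even if $\nu=\infty$.*

*Proof.* Take $\eta$ as before and use (4) with $W_2$. Let $\Xi$ collect the blocks

$$
\Xi_{j,i}=\theta^i\xi_j,\qquad 0\le j\le m+1,\quad 0\le i\le2(m+1-j).
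$$

They satisfy

$$
\dot\Xi_{j,i}=(A_j-iI)\Xi_{j,i}+B_j\Xi_{j-1,i+2}+i\,\dot\tau\,\Xi_{j,i-1},
$$

where $A_0=0$ and terms with a negative index are omitted. This is a closed system $\dot\Xi=(\mathcal A+\dot\tau\mathcal N)\Xi$ with integer matrices.

In the lexicographic order of $(j,i)$, the system is block lower triangular with constant diagonal blocks. Its first row is zero, and $\Xi_{0,0}=1$. All other diagonal blocks are Hurwitz. Since $|\dot\tau|\le1$, induction over the blocks gives a computable uniform bound on $\Xi$.

Let $x=(X,Y,v,w)$, with each component of the size of $\Xi$. Let $e$ collect

$$
e_1=\dot v-w,\quad e_2=\sigma w-\mathcal NX,\quad e_3=Y-X-\sigma v,\quad e_4=\dot Y-(\mathcal A+\mathcal N)X .
$$

Define the outputs by (8), with $\zeta_{m+1}=X_{m+1,0}$.

*Upper bound.* The map $\varphi(t)=t-\tau(t)$ is increasing and bi-Lipschitz, so $\frac{d}{dt}\sigma v=(1-\dot\tau)\sigma\dot v$. Hence $Z=Y-\sigma v=X+e_3$ satisfies $Z(0)=0$ and

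$$
\dot Z=(\mathcal A+\dot\tau\mathcal N)Z+q,\qquad
q=e_4-(\mathcal A+\dot\tau\mathcal N)e_3-(1-\dot\tau)(e_2+\sigma e_1).
$$

A change of variables gives $\|(1-\dot\tau)\sigma e_1\|_T^2\le2\|e_1\|_T^2$. Thus $\|q\|_T\le C\|e\|_T$.

Put $c=Z_{0,0}$, so that $\dot c=q_{0,0}$. The difference $\Delta=Z-c\,\Xi$ satisfies

$$
\dot\Delta=(\mathcal A+\dot\tau\mathcal N)\Delta+q-q_{0,0}\Xi,\qquad\Delta(0)=0,\qquad\Delta_{0,0}\equiv0 .
$$

Each remaining block is a fixed stable system driven by earlier blocks and by $q$, with bounded coefficients. Induction gives $\|\Delta\|_T\le C\|q\|_T$. All constants are computable and independent of the delay.

Since $X-c\,\Xi=\Delta-e_3$, estimate (9) holds again. Choosing $\Lambda$ as before and applying (10) proves (i). For a constant delay, $\theta=0$ and $\xi_{m+1}=0$. Then (9) gives $\|y_{\rm p}\|_T\le\eta\|y_{\rm r}\|_T$, which proves (iii).

*Lower bound.* Fix $0\le\mu'<\nu$ and take $\tau=h_0+\vartheta\omega$ from Lemma 2(b), on the whole real line. With $c(t)=\chi(t/\varrho)$, put

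$$
X=c\,\Xi,\qquad w=(\mathcal NX)\circ\varphi^{-1},\qquad Y=X+\sigma v,
$$

where $v$ is chosen by (11) so that $\|e_1\|\to0$ as $\varrho\to\infty$. All these signals are smooth and compactly supported. Moreover, $e_2=e_3=0$ and

$$
e_4=\dot c\,\Xi+(1-\dot\tau)\sigma e_1\to0\quad\text{in }L_2 .
$$

Hence $\|y_{\rm p}\|>\mu'\|y_{\rm r}\|$ for large $\varrho$. The translation argument from Theorem 1 proves (ii). $\square$

### 3.5 Consequences for performance analysis

Call a set of delays $\mathcal T$ *admissible* if one of the following conditions holds.

- (A) Its members are measurable with values in a common interval $[0,h]$, and it contains $\vartheta\tau_*$ for some $\vartheta>0$.
- (B) Its members are slow, and it contains $h_0+\vartheta\tau_*$ for some $h_0\ge0$ and $\vartheta>0$.

Condition (A) covers $\mathcal T(h,d)$ for all $h,d>0$, the class of fast-varying delays in $[0,h]$, and the single known delay $\vartheta\tau_*$. Condition (B) covers the classes $h_1\le\tau\le h_2$, $|\dot\tau|\le d$, with $0\le h_1<h_2$ and $0<d<1$.

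A *sound test* is an algorithm that receives a system and either runs forever or returns a correct finite upper bound on $OOG(\mathcal T)$.

**Theorem 3.** *Fix an admissible set $\mathcal T$ and rational numbers $0<\varepsilon<M$. For systems (1) with rational matrices of certain fixed dimensions, the following statements hold for $OOG=OOG(\mathcal T)$.*

*(a) No algorithm distinguishes $OOG\le\varepsilon$ from $OOG=\infty$, given that one of them holds. The same is true for the alternatives $OOG\le\varepsilon$ and $M\le OOG<\infty$.*

*(b) Every sound test fails to return a bound for infinitely many systems with $OOG\le\varepsilon$.*

*(c) The property $OOG<\infty$ is $\Sigma^0_2$-hard. In particular, neither this property nor its negation is recursively enumerable.*

*(d) No computable function of the matrices bounds the OOG whenever it is finite.*

*Proof.* Let $E_0,E_1,\dots$ be a standard enumeration of the recursively enumerable subsets of $\mathbb N$. Matiyasevich's theorem [12] states that every recursively enumerable relation is Diophantine. Hence there is an integer polynomial $U$ such that

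$$
n_1\in E_p\iff U(p,n_1,\dots,n_k)=0\ \text{ for some }n_2,\dots,n_k\in\mathbb N .
$$

Apply Theorem 1 in case (A), or Theorem 2 in case (B), to $P=U(p,\cdot)$ with tolerance $\min\{\varepsilon,1\}$. The dimensions do not depend on $p$, and $\nu=\sup E_p$. The resulting system has $OOG\ge(\sup E_p)^2$. Its gain is finite exactly when $E_p$ is finite, and it is at most $\varepsilon$ when $E_p$ is empty.

Given a Turing machine, one can compute $p$ such that $E_p=\mathbb N$ if the machine halts and $E_p=\emptyset$ otherwise. This proves the first part of (a). Replacing $\mathbb N$ by $\{\lceil M\rceil\}$ proves the second.

Suppose a sound test missed only finitely many systems with $OOG\le\varepsilon$. The test, supplemented by that finite list, would recognize exactly the nonhalting machines in the first reduction. This is impossible, so (b) holds.

The set $\{p:E_p\text{ is finite}\}$ is $\Sigma_2^0$-complete [16], which proves (c).

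Finally, let $E_p$ consist of the running time of the machine if it halts, and be empty otherwise. The gain is finite in both cases. A computable bound on it would bound the running time and decide halting. This proves (d). $\square$

**Remark 2.** Feasibility of a rational LMI is decidable. Therefore, a search through any effectively generated hierarchy of sufficient LMIs is a sound test, whether the hierarchy uses Lyapunov–Krasovskii functionals, integral quadratic constraints or sums of squares. By Theorem 3(b), there are systems with arbitrarily small OOG for which every level of the hierarchy is infeasible. By part (i) of Theorems 1 and 2, these systems satisfy the finite-horizon inequality that a dissipativity argument would establish.

## 4. Special cases

### 4.1 Observer-based loops with local and networked sensors

Given the matrices from Theorem 1, consider the plant

$$
\dot x=-x+w,\quad \dot w=-w+\tilde u,\qquad
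y_{\rm p}=C_{\rm p}x,\quad y_1=C_{\rm r}x+D_{\rm r}w,\quad y_2=-C_2x .
$$

Denote its state, input and measurement matrices by $A_{\rm p},B_{\rm p},C_{\rm m}$. The sensors $y_1$ are local, while $y_2$ is transmitted with delay $\tau$. One perturbation acts on the actuators, and another acts on both sensor groups:

$$
\tilde u=u+a_{\rm u},\qquad \tilde y=\begin{bmatrix}y_1+a_{\rm y}\\ \sigma y_2+a_{\rm y}\end{bmatrix}.
$$

The controller has the structure used in [3], with residual $r$:

$$
\dot{\hat x}=A_{\rm p}\hat x+B_{\rm p}u+Kr,\qquad u=L\hat x,\qquad r=\tilde y-C_{\rm m}\hat x .
$$

**Corollary 1.** *The plant is stable, controllable and observable. Suppose that $A_{\rm p}+B_{\rm p}L$ and $A_{\rm p}+B_{\rm p}L-KC_{\rm m}$ are Hurwitz, and put $V(s)=I+C_{\rm m}(sI-A_{\rm p}-B_{\rm p}L)^{-1}K$. Then, for every $d>0$, the loop satisfies*

$$
2\|V^{-1}\|_\infty^{-2}\,\nu^2\le OOG(\mathcal T(h,d))\le2\|V\|_\infty^2\,\nu_\varepsilon^2 .
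$$

*In particular, the conclusions of Theorem 3 hold for this class of loops with $\mathcal T=\mathcal T(h,d)$.*

*Proof.* Stability and controllability are immediate. Consider a free motion with $y_1=y_2=0$. Since each $B_j$ is injective, $y_2=0$ gives $v_j=0$. The signal $y_1-y_2$ is the residual (8) for zero delay. Hence (7) gives $\zeta_0=\dots=\zeta_m=0$ and $\dot\zeta_{m+1}=-2\zeta_{m+1}$. The only eigenvalue of $A_{\rm p}$ is $-1$, so $\zeta_{m+1}=0$. Thus $x=w=0$, which proves observability.

We have $\tilde y=Vr$, and both $V$ and $V^{-1}$ are stable. The signal $y_{\rm r}=y_1-\sigma y_2$ is the residual of (1) under the attack $w$. Moreover, $|\tilde y|^2\ge\frac12|y_{\rm r}|^2$, with equality for $a_{\rm y}=-\frac12(y_1+\sigma y_2)$. Theorem 1(i) now gives the upper bound.

For the lower bound, take a smooth attack $w$ from Theorem 1(ii). Use the above $a_{\rm y}$, and set $a_{\rm u}=\dot w+w-u$. Then $\|r\|^2\le\frac12\|V^{-1}\|_\infty^2\|y_{\rm r}\|^2$.

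The gains $K=0$, $L=0$ satisfy the hypotheses and give $V=I$. The proof of Theorem 3 applies to these loops after the tolerance is halved. $\square$

**Remark 3.** The corollary uses two sensor groups with different delays. It makes no claim about the narrower configuration in [3], where all sensors share one delay and the sensor, actuator and physical perturbations are independent.

### 4.2 Attacks of finite energy

Let $OOG_2$ denote the gain with $L_{2e}$ replaced by $L_2$. For this gain, the degree of undecidability can be determined exactly.

**Corollary 2.** *Fix rational $h,d>0$. For systems (1) with rational matrices, $OOG_2(\mathcal T(h,d))$ is the limit of a computable nondecreasing sequence. All conclusions of Theorem 3 hold for it, and its finiteness is $\Sigma_2^0$-complete.*

*Proof.* The attacks in Theorem 1(ii) have finite energy, so the proof of Theorem 3 applies to $OOG_2$.

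For $\gamma\ge0$, we have $OOG_2>\gamma$ exactly when $\|y_{\rm p}\|^2>\gamma\|y_{\rm r}\|^2$ for some $\tau\in\mathcal T(h,d)$ and some $x\in H_0^1(0,\infty)$. Since $\sigma x=x-W_1\dot x$, the outputs depend continuously on $x$ in this space. We may therefore take $x$ compactly supported and piecewise linear with rational data.

For such $x$, the outputs depend continuously on $\tau$ under uniform convergence on a bounded interval. Contract $\tau$ slightly toward $h/2$, interpolate it on a fine rational grid, and round the nodal values. This gives a piecewise linear delay in $\mathcal T(h,d)$ with rational data for which the strict inequality persists.

For these pairs $(x,\tau)$, both energies are computable rational numbers. Hence the rational $\gamma<OOG_2$ can be enumerated, which gives the sequence. Finiteness means that some integer $\gamma$ is never enumerated, and this is a $\Sigma_2^0$ statement. $\square$

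Thus a search for bad attacks converges to $OOG_2$ from below. By Theorem 3(a), no algorithm can tell in general when the search has come close.

## 5. Examples

**The effect of jitter in four states.** Consider (1) with $x\in\mathbb R^4$, $y_{\rm p}=x_4$ and

$$
y_{\rm r}=(e_1,e_2,e_3)=(a_2-x_1,\ \ a_3-\sigma x_1,\ \ x_4-x_3+\sigma x_2).
$$

For a slow delay, the signal $Z=x_3-\sigma x_2$ satisfies

$$
\dot Z=-Z+e_2-\sigma e_1+\dot\tau\,\sigma\dot x_2,\qquad y_{\rm p}=Z+e_3 .
$$

If $\tau$ is constant, the map from $y_{\rm r}$ to $y_{\rm p}$ has transfer function $\big[-\frac{e^{-s\tau}}{s+1},\ \frac1{s+1},\ 1\big]$. Every residual in $C_c^\infty(0,\infty)$ is attainable, so $OOG(\tau)=3$.

Now suppose that $\dot\tau\ne0$ on a set of positive measure on which $t>\tau(t)$. Choose $x_2\in C_c^\infty(0,\infty)$ with $\dot\tau\,\sigma\dot x_2\not\equiv0$, and determine $x_1,x_3,x_4$ from $y_{\rm r}=0$. Then $y_{\rm p}\ne0$, so $OOG(\tau)=\infty$. The term $\dot\tau\,\sigma\dot x_2$ is the multiplication by $\dot\tau$ on which Theorem 2 is built.

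**A gain determined by number theory.** Let $P=n_1^2-n_2^3-1$. By a theorem of Euler, its zeros in $\mathbb N^2$ are $(1,0)$ and $(3,2)$. The system from Theorem 1 therefore satisfies

$$
9\le OOG(\mathcal T(h,d))\le(3+4\varepsilon)^2\qquad\text{for every }d>0 .
$$

The lower bound is approached by five short delay spikes with gaps close to $3\pi$, $2\pi$, $\pi$ and $\sqrt{1-(\pi-3)^2}$. In the same way, $P=n_1^2-2n_2^2$ gives $OOG\le\varepsilon^2$, whereas Pell's equation $P=n_1^2-2n_2^2-1$ gives $OOG=\infty$.

## 6. Conclusions

With one arbitrarily small and slowly varying delay, the output-to-output gain of a stable linear system can encode any polynomial integer program. For general closed-loop matrices, the gain therefore admits no approximation algorithm and no complete hierarchy of certificates. It can also be infinite under arbitrarily small jitter while being arbitrarily small at every constant delay.

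The systems used in the proofs are large, and no robustness to changes in their matrices is claimed. The results imply that any exact method must rely on additional assumptions, such as a particular loop structure or a restriction on the attack energy.
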